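\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dh}{\hat{\mathbf{D}}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Exact Limits of Sort-Based Fairness Approximation on Random Data in the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fairness audits of machine learning (ML) models must be cheap enough for large datasets. The fairness measure \emph{HFM} of Bian and Luo is built on the Hausdorff distance between two groups. Their algorithm \emph{ApproxDist} estimates it by sorting the instances along a random projection, comparing each instance with a window of nearby ones, and keeping the best of several passes. We determine how accurate this scheme can become when the projection is replaced by an arbitrary sort key chosen independently of the sample. We consider $n$ iid.\ instances in a fixed dimension $d\geqslant2$, where every group--label pair has a continuous positive density on the unit cube. For every window exponent $\gamma\in[0,1)$, that is, windows of size $n^\gamma$ up to lower-order factors, we find the optimal asymptotic approximation ratio exactly. One pass comes arbitrarily close to it, and $\exp(n^{o(1)})$ passes cannot beat it. For uniform features and $d\geqslant3$, the ratio is $(9/4)^{1/d}$ at $\gamma=0$ and equals one if and only if $\gamma\geqslant2/d$. The lower bound is topological, and the matching key is built from nested grid skeleta.
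\end{abstract}

\begin{IEEEkeywords}
Fairness measure, Hausdorff distance, approximation, lower bound, waist inequality.
\end{IEEEkeywords}

\section{Introduction}
When ML models take part in decisions about people, an auditor wants to know whether comparable members of different groups receive comparable outcomes. Bian and Luo \cite{BL} phrase this question geometrically. They compute the Hausdorff distance between the two groups once with the true labels and once with the predictions, and define \emph{harmonic fairness via manifolds (HFM)} as the ratio of the latter to the former, minus one.

To avoid comparing all pairs, they propose \emph{ApproxDist}. One pass sorts the data by a random linear projection and lets each instance inspect $m_2$ members of the other group on each side. The smallest estimate from $m_1$ passes is returned. The output never falls below the true distance, so it certifies an upper bound on the disparity. For evenly distributed data, \cite[Proposition~2]{BL} estimates the probability that this certificate is within a given factor of the truth.

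Nothing in the scheme requires a linear key. One could sort along a space-filling curve, or design a key for the data distribution at hand. It is therefore natural to ask how much accuracy is lost through the choice of key, and how much through sorting itself.

In this paper, we answer this question asymptotically for iid.\ data with continuous positive densities on $[0,1]^d$, with $d\geqslant2$ fixed. Our contribution is threefold:
\begin{itemize}
\item We give an explicit function $\alpha(\gamma)$ such that no keys chosen independently of the sample achieve a ratio below $\alpha(\gamma)$ when $m_2\leqslant n^{\gamma+o(1)}$ and $m_1\leqslant\exp(n^{o(1)})$.
\item We construct a key that comes arbitrarily close to $\alpha(\gamma)$ in one pass with $m_2=\mathcal O(n^\gamma\log^dn)$. For $\gamma=0$, a window of size $\mathcal O(\log n)$ suffices.
\item We evaluate the trade-off. Always $\alpha(0)\leqslant d^{1/d}$, with equality for some densities. For uniform features and $d\geqslant3$, $\alpha(\gamma)^d$ falls from $9/4$ to $1$ along three line segments.
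\end{itemize}

\section{Related Work}
We review algorithms for set distances first, and then the probabilistic and topological work on which our proofs build.

\paragraph{Approximation of distances between sets}
The closest work is \cite{BL} and its extension to multi-valued sensitive attributes \cite{BLX}. Both analyse linear keys, and neither gives a lower bound on the approximation ratio. Other methods use early termination \cite{TH} or trees built from the data \cite{CPSS}. In fixed dimension, the latter reach ratio $1+\varepsilon$. Our lower bound concerns the scheme of \cite{BL}, not all algorithms.

\paragraph{Orders that preserve locality}
With $\mathcal O(d)$ shifted space-filling curves, nearest neighbours can be approximated within a factor $\mathcal O(d^{3/2})$ \cite{LLL,Chan}, and larger families of orders give $1+\varepsilon$ \cite{CHJ}. In those methods each point pools its candidates over all orders, whereas in \emph{ApproxDist} one order must serve every point. Haverkort \cite{Hav} studies how many pieces of a single curve are needed to cover a ball. We know of no earlier exact trade-off between window size and accuracy over all keys.

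\paragraph{Random coverage}
Penrose, Yang, and Higgs \cite{PYH} determine the largest nearest-neighbour distance of a random sample in a polytope by comparing the contributions of its faces, and \cite{HPY} treats two samples in smooth or polygonal domains. Our formula for the true distance is the two-sample analogue of the former result. What is new here is the effect of the sort.

\paragraph{Topological obstructions}
Our lower bound uses Gromov's waist inequality \cite{Gro,Kla}. Related obstructions are known for monochromatic components \cite{Kar} and treewidth \cite{BDN} in coloured grids, and for Euclidean tree covers \cite{Tree}. Our construction adapts the nested skeleta of Alpert and Guth \cite{AG} by letting their dimension vary with the scale. Its rounding step minimises a Potts energy as in \cite{BVZ}, and is analysed in the manner of density estimates for perimeter minimisers \cite{Mag}.

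\section{Methodology}
We first state the model and the result, then construct and analyse the key, and finally prove the lower bound. Logarithms are natural unless a base is shown. The abbreviation whp.\ means ``with probability tending to one as $n\to\infty$''. Unspecified constants may depend on all fixed parameters, but not on $n$ or on the key.

\subsection{Distance approximation from a sorting perspective}
The dataset consists of $n$ iid.\ instances $(x,a,y)$, with features $x\in[0,1]^d$, group $a\in\{0,1\}$, and label $y\in\{1,\dots,n_c\}$. We assume throughout that $d\geqslant2$ and $n_c$ are fixed, and that each joint density $h_{a,y}(x)$ is \emph{continuous and strictly positive on the closed cube}. Let $\varphi_i$ be the minimum of all these densities over the closed $i$-dimensional faces, for $1\leqslant i\leqslant d$. As in \cite{BL}, $\D$ is the Hausdorff distance between the two groups under the Euclidean metric on $(x,y)$.

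A \emph{key} is a measurable real function $g(x,a,y)$. It may depend on $n$, on the densities, and on randomness independent of the sample. A \emph{pass} sorts the instances by $g$, breaking ties by row number. Each instance, called the \emph{anchor}, inspects the $m_2$ members of the other group that directly precede it and the $m_2$ that directly follow it, or as many as exist, and records the smallest distance found. The largest record is $\Dh_g$. The output for keys $g_1,\dots,g_{m_1}$ is
\[
\Dh=\min\nolimits_j\Dh_{g_j}\geqslant\D .
\]
Random linear keys give \emph{ApproxDist}.

For $\gamma\in[0,1]$, call integers $0\leqslant k<i\leqslant d$ \emph{admissible} if $k=0$ or $\gamma<(i-k)/d$. Put
\begin{align}
\kappa_{i,k}&=\frac id-\frac{k\gamma}{i-k},\nonumber\\
V(\gamma)&=\max_{(i,k)\text{ admissible}}\frac{(k+1)\,2^{d-i}\,\kappa_{i,k}}{\varphi_i},\label{eq:V}\\
\alpha(\gamma)&=\big(V(\gamma)/V(1)\big)^{1/d}.\nonumber
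\end{align}
Only $k=0$ is admissible when $\gamma\geqslant1-1/d$, so $V(\gamma)=V(1)$ in that range.

\begin{theorem}\label{thm:main}
Under the assumptions above, fix $\gamma\in[0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item If $m_2\leqslant n^{\gamma+o(1)}$ and $m_1\leqslant\exp(n^{o(1)})$, then every choice of keys has $\Dh\geqslant(\alpha(\gamma)-\varepsilon)\D$ whp.
\item There are a constant $C$ and, for each $n$, a key that ignores $a$, such that $m_1=1$ and $m_2\geqslant Cn^\gamma\log^dn$ give $\Dh\leqslant(\alpha(\gamma)+\varepsilon)\D$ whp. If $\gamma=0$, then $m_2\geqslant C\log n$ suffices.
\end{enumerate}
\end{theorem}

To read Eq.~\eqref{eq:V}, let $\theta$ be the volume of the unit ball, and for $V>0$ define $r=r_V$ by
\begin{equation}\label{eq:r}
n\theta r^d=V\log n .
\end{equation}
A ball of radius $r$ on an $i$-face has a fraction $2^{i-d}$ of its volume in the cube. We will show that every sort leaves about $n^{\kappa_{i,k}}$ such balls in which no window can reach more than a fraction $1/(k+1)$ of the mass. The reachable part is empty with probability about $n^{-V\varphi_i2^{i-d}/(k+1)}$, and Eq.~\eqref{eq:V} balances these two powers of $n$. The upper bound requires one key that meets all these counts at once and also divides each ball nearly evenly.

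\subsection{A sort key from nested skeleta}
The key has parameters $\gamma$, $V$, and $\eta\in(0,1/4)$. Let $r=r_V$, and let $T$ be the least positive integer with $(T+2)^d(1+\eta/2)^{-T}\leqslant\eta$. Put $R=8d^2Tr$. We assume that $n$ is large.

\paragraph{Folding}
Let $\tilde x_1\leqslant\dots\leqslant\tilde x_d$ be the numbers $\min(x_q,1-x_q)$ in increasing order, and set
\[
u(x)=(\tilde x_1,\dots,\tilde x_{d-1})/R,\qquad z(x)=\tilde x_d .
\]
Each $\tilde x_q$ is $1$-Lipschitz. Taking preimages under $x\mapsto\tilde x$ multiplies volumes by at most $2^dd!$. We will colour the cube mainly according to $u$, and sort each colour by $z$.

\paragraph{Fractional colouring}
Let $J=\lceil\log_2(1/R)\rceil$ and $L_p=2^p$. For $1\leqslant p\leqslant J$, let $e_p$ be the largest $e\in\{0,\dots,d-1\}$ with $L_p^e\leqslant n^\gamma$. The \emph{skeleton} $\Sigma_p$ consists of the points of $\mathbb R^{d-1}$ with at most $e_p$ coordinates outside $L_p\mathbb Z$. Define
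\[
\sigma_p(u)=\operatorname{dist}_\infty(u,\Sigma_p)-(J+2-p).
\]
Since $\Sigma_{p+1}\subseteq\Sigma_p$, we have $\sigma_{p+1}\geqslant\sigma_p+1$. For a shift $\omega\in[0,1)$, let $j$ be the number of levels $p$ with $\sigma_p(u)<\omega$, and give $u$ the \emph{colour}
\begin{equation}\label{eq:colour}
\ell_\omega(u)=\big(j,\ \lfloor(u+\omega\mathbf 1)/L_{j+1}\rfloor\big),
\end{equation}
with the floor taken coordinatewise. Let $b_v(x)$ be the measure of the set of $\omega$ with $\ell_\omega(u(x))=v$. A colour $v$ is \emph{active} at $x$ if $b_v(x)>0$. Only polynomially many colours in $n$ occur.

\paragraph{Rounding}
Divide the cube into equal cubical \emph{cells} of side $1/\lceil\sqrt d/(\eta r)\rceil$, so their diameter is at most $\eta r$. Write $c_P$ for the centre of a cell $P$. Two cells are \emph{neighbours} if their centres are within $(1-\eta)r$. Let $N(P)$ consist of $P$ and its neighbours. Every point in these cells is within $r$ of every point of $P$. Hence $|N(P)|\leqslant\Delta$, where $\Delta$ is $\theta r^d$ divided by the volume of a cell. For an assignment $\chi$ of colours to cells, define
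\begin{align}
E(\chi)={}&\#\{\text{neighbours }\{P,P'\}:\chi(P)\neq\chi(P')\}\nonumber\\
&+\eta\Delta\sum\nolimits_P\big(1-d\,b_{\chi(P)}(c_P)\big)_+ .\label{eq:E}
\end{align}
Algorithm~\ref{alg:key} sorts by a minimiser of this energy. The minimiser is a table with $\mathcal O(n/\log n)$ entries that is fixed before the data are seen.

\begin{algorithm}[t]
\caption{Nested sort key, \texttt{NestKey}$(n,\gamma,V,\eta)$}\label{alg:key}
\begin{algorithmic}[1]
\STATE Form the weights $b_v$ from Eq.~\eqref{eq:colour}
\STATE Choose a minimiser $\chi$ of Eq.~\eqref{eq:E}
\STATE Number the label--colour pairs by distinct integers $\iota(y,v)$
\RETURN $g(x,a,y)=\iota(y,\chi(P))+z(x)$, where $x\in P$
\end{algorithmic}
\end{algorithm}

\subsection{Effectiveness analysis of the key}
A cell has \emph{type} $(i,k)$ if its centre has exactly $i$ folded coordinates larger than $R$ and exactly $k+1$ active colours. The first lemma shows that cells with many active colours are rare.

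\begin{lemma}\label{lem:colour}
For large $n$, the following hold.
\begin{enumerate}
\item Every $b_v$ is $(2d/R)$-Lipschitz.
\item Every cell has type $(0,0)$ or an admissible type. There are $\mathcal O(1)$ cells of type $(0,0)$, and at most $n^{\kappa_{i,k}}(\log n)^{\mathcal O(1)}$ of each admissible type $(i,k)$.
\item Consider the union of the cells at whose centre a given colour is active. Its part with $z(x)$ in a given interval of length $2r$ has volume $\mathcal O(n^{\gamma-1}\log^dn)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $\|u-u'\|_\infty=\delta\leqslant1/2$. The value of $j$ differs for $u$ and $u'$ only if $\omega$ lies between $\sigma_p(u)$ and $\sigma_p(u')$ for some $p$. These intervals have length at most $\delta$, and at most three of them meet $[0,1)$. For each $q$, the integers $\lfloor u_q+\omega\rfloor$ and $\lfloor u'_q+\omega\rfloor$ differ on a set of shifts of measure at most $\delta$. For all remaining shifts the colours agree. So the weights differ by at most $(d+2)\delta\leqslant2d\delta$. For $\delta>1/2$ this bound is trivial.

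2) There are $\mathcal O(r^{-i})$ cells whose centre has $d-i$ folded coordinates at most $R$. This settles $k=0$. Now take a cell of type $(i,k)$ with $k\geqslant1$, and let $u=u(c_P)$.

If all $\sigma_p(u)$ were negative, the only colour would be $(J,0)$, because $0\leqslant u_q+\omega<L_{J+1}$. So let $p$ be the first level with $\sigma_p(u)\geqslant0$. Then $j\in\{p-1,p\}$ for every shift. As $\omega$ increases, $j$ changes at most once, and only if $\sigma_p(u)<1$. Otherwise the colour changes only when some $u_q+\omega$ crosses a multiple of $L_p$. Let $s$ count the coordinates that lie in an interval $(mL_p-1,mL_p)$ with $m\geqslant1$. It follows that
\begin{equation}\label{eq:switch}
k\leqslant s+1,\quad\text{and}\quad k\leqslant s\ \text{ if }\sigma_p(u)\geqslant1 .
\end{equation}
Since $\operatorname{dist}_\infty(u,\Sigma_p)\geqslant2$, at least $e_p+1$ coordinates are at distance at least $2$ from $L_p\mathbb Z$. They are different from the $s$ coordinates above, and coordinates of both kinds exceed $1$. Exactly $(i-1)_+$ coordinates of $u$ exceed $1$. Therefore $s+e_p+1\leqslant i-1$, and Eq.~\eqref{eq:switch} gives
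\begin{equation}\label{eq:dim}
k\leqslant i-1-e_p .
\end{equation}
In particular, $e_p+1\leqslant i-k\leqslant d-1$. The maximality of $e_p$ yields
\[
n^{\gamma/(i-k)}<L_p<2/R=\mathcal O\big((n/\log n)^{1/d}\big).
\]
For large $n$ this forces $\gamma<(i-k)/d$, so the type is admissible.

Next, at least $k$ of the $i-1$ coordinates exceeding $1$ are within $J+2$ of $L_p\mathbb Z$. If $\sigma_p(u)\geqslant1$, this follows from Eq.~\eqref{eq:switch}. If $\sigma_p(u)<1$, at most $e_p$ coordinates are farther away, and we use Eq.~\eqref{eq:dim}. So throughout the cell, $d-i$ folded coordinates are at most $2R$, and $k$ others are within $(J+3)R$ of $RL_p\mathbb Z$. For a fixed $p$, these conditions define a set of volume $\mathcal O(r^{d-i}(J/L_p)^k)$. Summing over the levels with $L_p>n^{\gamma/(i-k)}$ and dividing by the cell volume gives the count.

3) Let the colour have first component $j$. On the cells in question, $u$ stays in a cube of side $L_{j+1}+3$. For $j=0$, this cube has bounded volume. For $j\geqslant1$, $u$ also stays within $J+3$ of $\Sigma_j$, so it ranges over a volume $\mathcal O(L_j^{e_j}J^{d-1})=\mathcal O(n^\gamma J^{d-1})$. Multiply by $2^dd!\,R^{d-1}\cdot2r=\mathcal O(\log n/n)$.
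\end{proof}

Having few active colours is not enough, since an anchor might sit in a thin sliver of its own colour. The rounding step rules this out.

\begin{lemma}\label{lem:round}
Let $\chi$ minimise $E$, and let $P$ have type $(i,k)$. At most $\eta\Delta$ cells of $N(P)$ have colours that are inactive at $c_P$. At least $|N(P)|/(k+1)-2\eta\Delta$ cells of $N(P)$ have colour $\chi(P)$.
\end{lemma}
\begin{proof}
Let $Z_j$ be the set of cells whose centre is within $jr$ of $c_P$ and whose colour is inactive at $c_P$. Since $k+1\leqslant d$, some colour $v_0$ has $b_{v_0}(c_P)\geqslant1/d$. Within distance $Tr$ of $c_P$, every weight changes by at most $1/(4d)$, by Lemma~\ref{lem:colour}.

For $1\leqslant j\leqslant T$, recolour all of $Z_j$ with $v_0$. For each recoloured cell, the summand in Eq.~\eqref{eq:E} falls from at least $3/4$ to at most $1/4$. A pair of neighbours that becomes bichromatic had the same inactive colour before, and so has one cell in $Z_{j+1}\setminus Z_j$. Minimality gives
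\[
\Delta\big(|Z_{j+1}|-|Z_j|\big)\geqslant\eta\Delta|Z_j|/2 .
\]
As $|Z_{T+1}|\leqslant(T+2)^d\Delta$, the choice of $T$ yields $|Z_1|\leqslant\eta\Delta$. This proves the first claim.

Consequently, some active colour $v$ occupies at least $(|N(P)|-\eta\Delta)/(k+1)$ cells of $N(P)$. Recolouring $P$ alone with $v$ raises the second term of Eq.~\eqref{eq:E} by at most $\eta\Delta$. By minimality, $\chi(P)$ occurs in $N(P)$ at most $\eta\Delta$ fewer times than $v$.
\end{proof}

\begin{proposition}\label{prop:up}
Let $\gamma\in[0,1)$ and $V>V(\gamma)$. For small enough $\eta$ and large enough $C$, Algorithm~\ref{alg:key} with $m_2\geqslant Cn^\gamma\log^dn$ gives $\Dh_g\leqslant r_V$ whp. For $\gamma=0$, a simpler key achieves this with $m_2\geqslant C\log n$.
\end{proposition}
\begin{proof}
Let $P$ have type $(i,k)$, and let $O(P)$ be the union of the cells of $N(P)$ with colour $\chi(P)$. The cells of $N(P)$ cover the part of the cube within $(1-2\eta)r$ of $c_P$. This part has volume at least $2^{i-d}(1-2\eta)^d\theta r^d$. By Lemma~\ref{lem:round},
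\begin{equation}\label{eq:own}
\operatorname{Vol}O(P)\geqslant\Big(\frac{2^{i-d}}{k+1}-(2d+2)\eta\Big)\theta r^d .
\end{equation}
For small $\eta$, this exceeds $\eta\theta r^d$. So $\chi(P)$ is active at $c_P$, again by Lemma~\ref{lem:round}.

If $i\geqslant1$, then $O(P)$ lies within $\mathcal O(r)$ of an $i$-face, and all densities on it are at least $\varphi_i-\eta$. The probability that $O(P)$ contains no instance of some pair $(a,y)$ is thus at most $2n_cn^{-\lambda}$, where
\[
\lambda=V(\varphi_i-\eta)\Big(\frac{2^{i-d}}{k+1}-(2d+2)\eta\Big).
\]
Since $V>V(\gamma)$, we have $\lambda>\kappa_{i,k}$ for all admissible types when $\eta$ is small. For each of the $\mathcal O(1)$ cells of type $(0,0)$, the probability tends to zero as well. By Lemma~\ref{lem:colour} and a union bound, whp.\ every $O(P)$ contains every pair $(a,y)$.

An anchor in $P$ then has a partner in $O(P)$ from the other group with the same label, at distance at most $r$. All instances sorted between the two have colour $\chi(P)$, and their $z$-values lie in a common interval $[mr,(m+2)r]$ with $m\in\mathbb Z$. By Lemma~\ref{lem:colour}, each region specified by a colour and such an interval contains in expectation at most $\mu=C'n^\gamma\log^dn$ instances. It contains $6\mu$ or more with probability at most $2^{-6\mu}$, by the Chernoff bound. There are polynomially many regions, so for large $C'$, whp.\ none does. With $m_2\geqslant6\mu$, every anchor inspects its partner.

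For $\gamma=0$, replace Eq.~\eqref{eq:colour} by $\ell_\omega(u)=\lfloor(u+\omega\mathbf 1)/2\rfloor$. Only coordinates exceeding $1$ can change this colour as $\omega$ varies, so $k\leqslant(i-1)_+$. All pairs with $k<i$ are admissible, with $\kappa_{i,k}=i/d$, and each colour confines $u$ to a bounded cube. Hence Lemma~\ref{lem:colour} holds with volume $\mathcal O(\log n/n)$ in part~3). The same argument now works with $\mu=C'\log n$.
\end{proof}

\subsection{A lower bound for all keys}
We use Gromov's Gaussian waist inequality \cite{Gro}, in the form proved in \cite[Theorem~1.1]{Kla}. Let $\Gamma_i$ be the standard Gaussian measure and $B^i$ the unit ball in $\mathbb R^i$. \emph{For $1\leqslant k\leqslant i$, every continuous map $\mathbb R^i\to\mathbb R^k$ has a fibre $L$ with $\Gamma_i(L+\delta B^i)\geqslant\Gamma_k(\delta B^k)$ for all $\delta>0$.}

\begin{lemma}\label{lem:waist}
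Let $1\leqslant k<i$ and $K\geqslant1$. Every continuous map $G:[0,K]^i\to\mathbb R^k$ has a fibre containing at least $c_0K^{i-k}$ points at pairwise distances greater than $1$, where $c_0>0$ depends only on $i$.
\end{lemma}
\begin{proof}
Let $\Phi:\mathbb R^i\to(0,K)^i$ apply $K$ times the normal distribution function to each coordinate. It is $K$-Lipschitz and sends $\Gamma_i$ to the uniform distribution. Apply the waist inequality to $G\circ\Phi$ with $\delta=1/K$. The $1$-neighbourhood of some fibre of $G$ then has volume at least $K^i\,\Gamma_k(B^k/K)\geqslant cK^{i-k}$. Take a maximal subset of this fibre with pairwise distances greater than $1$. The balls of radius $2$ around its points cover the neighbourhood.
\end{proof}

Fix $\gamma\in(0,1)$, an admissible pair $(i,k)$, numbers $V,\eta>0$, and a deterministic key $g$. Put $r=r_V$ and $\rho=(1+\eta)r$. Choose $(a,y)$ and an $i$-face on which $h_{a,y}$ attains $\varphi_i$. In this face, fix a small $i$-dimensional cube $F$ near which $h_{a,y}<\varphi_i+\eta$. We call the instances of group $a$ and label $y$ \emph{targets}.

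The rows are iid., so breaking ties by row number has the same law as breaking them by independent uniform marks. We use marks from now on. Let $\nu$ be the law of a marked instance restricted to targets, and $\nu_0$ its total mass. The \emph{rank} $t(\xi)$ of any marked instance $\xi$ is the $\nu$-mass of the instances sorted before it. Ranks are nondecreasing along the sort, and $t$ sends $\nu$ to Lebesgue measure on $[0,\nu_0]$.

For $x\in F$, let $\nu_x(I)$ be the $\nu$-mass of the targets with features within $\rho$ of $x$ and rank in $I$. For large $n$,
\[
\nu_x([0,\nu_0])<\Lambda:=(\varphi_i+\eta)\,2^{i-d}\theta\rho^d .
\]
Finally, let $\tau=2n^{\gamma-1}$.

\begin{lemma}\label{lem:split}
For large $n$, there is a set $X\subset F$ of at least $c\,n^{\kappa_{i,k}}/\log n$ points, at pairwise distances greater than $2\rho$, such that
\[
\nu_x(I)\leqslant\Lambda/(k+1)
\]
for every $x\in X$ and every interval $I$ of length at most $6\tau$.
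\end{lemma}
\begin{proof}
For $k=0$, take a grid of spacing $3\rho$. For $k\geqslant1$, define
\[
H_x(s)=\nu_x([0,s])+\big(\Lambda-\nu_x([0,\nu_0])\big)\,s/\nu_0 .
\]
This function is jointly continuous in $(x,s)$, because the features and the ranks of targets both have bounded densities. It increases strictly from $0$ to $\Lambda$ on $[0,\nu_0]$. Therefore the quantile map
\[
G(x)=\Big(H_x^{-1}\big(\tfrac{j\Lambda}{k+1}\big)\Big)_{j=1}^k
\]
is continuous, however irregular the key may be.

Let $K=n^{\gamma/(i-k)}$. Admissibility gives $\rho K\to0$. So $F$ contains at least $c(\rho K)^{-i}$ subcubes of side $2\rho K$ that are at least $3\rho$ apart. By Lemma~\ref{lem:waist}, each subcube contains at least $c_0K^{i-k}=c_0n^\gamma$ points with disjoint $\rho$-balls and a common value $G(x)=(t_1,\dots,t_k)$.

Let $I^*=\bigcup_j[t_j-6\tau,t_j+6\tau]$. As the balls are disjoint, the numbers $\nu_x(I^*)$ sum to at most $12k\tau$. Discard the points with $\nu_x(I^*)>\Lambda/(k+1)$. There are at most $12k(k+1)\tau/\Lambda=\mathcal O(n^\gamma/\log n)$ of them, so at least half of the points remain.

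Take a remaining point $x$ and an interval $I$ of length at most $6\tau$. If $I$ contains some $t_j$, then $I\subseteq I^*$. Otherwise $I$ lies in one of the $k+1$ pieces cut out by $t_1,\dots,t_k$, on each of which $H_x$ increases by $\Lambda/(k+1)$. In both cases the required inequality holds. All subcubes together give at least $c\rho^{-i}K^{-k}\geqslant c'n^{\kappa_{i,k}}/\log n$ points.
\end{proof}

The lemma says that each of these balls is spread so widely along the list that no position for an anchor gives access to more than $\Lambda/(k+1)$ of its mass.

\begin{proposition}\label{prop:low}
Let $\gamma\in(0,1)$ and $0<V<V(\gamma)$. There is $c>0$ such that, for all large $n$, all keys $g$, and all $m_2\leqslant n^\gamma$,
\[
\Prob(\Dh_g\leqslant r_V)\leqslant\exp(-n^c).
\]
Moreover, if $0<V<V(1)$, then $\D>r_V$ whp.
\end{proposition}
\begin{proof}
By conditioning, we may assume that $g$ is deterministic. Let $(i,k)$ attain the maximum in Eq.~\eqref{eq:V}, and choose $\eta$ so small that
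\[
\lambda:=\frac{V(\varphi_i+\eta)(1+\eta)^d2^{i-d}}{k+1}<\kappa_{i,k}.
\]
Note that $n\Lambda/(k+1)=\lambda\log n$. First let the number of instances be Poisson with mean $n$.

Divide $[0,\nu_0]$ into consecutive bins of a common length between $\tau$ and $2\tau$. The number of targets with rank in a given bin is Poisson with mean at least $2n^\gamma$. Except with probability $n\exp(-n^\gamma/4)$, every bin holds at least $m_2$ targets. In that case an anchor $\xi$ inspects only targets whose rank lies in its own bin or an adjacent one. These bins form an interval $I(\xi)$ of length at most $6\tau$.

For $x\in X$, let $A_x$ be the following event. Some instance of group $1-a$ and label $y$ lies within $\eta r$ of $x$, and for the one with the smallest mark, say $\xi$, no target within $\rho$ of $x$ has rank in $I(\xi)$. Such an instance exists with probability at least $1/2$ for large $n$. The targets form an independent Poisson process, so Lemma~\ref{lem:split} gives $\Prob(A_x)\geqslant n^{-\lambda}/2$. The events $A_x$ concern disjoint balls and are thus independent. Hence none of them occurs with probability at most $\exp(-c'n^{\kappa_{i,k}-\lambda}/\log n)$.

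If the bins are filled and $A_x$ occurs, then $\xi$ inspects no target within distance $r$. Instances with other labels are at distance at least $1>r$. So $\Dh_g>r$. Conditioning on exactly $n$ instances multiplies the failure probability by at most $e\sqrt n$, which proves the first claim.

For the second claim, take a pair $(i,0)$ that attains $V(1)$. Use the same argument with $I(\xi)=[0,\nu_0]$ and no bins. Then $A_x$ implies $\D>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\D\leqslant\Dh_g$, Proposition~\ref{prop:up} at $\gamma=1-1/d$ shows that $\D\leqslant r_V$ whp.\ for every $V>V(1)$. Together with Proposition~\ref{prop:low}, this gives
\begin{equation}\label{eq:D}
n\theta\D^d/\log n\to V(1)\quad\text{in probability}.
\end{equation}
Part~2) follows from Eq.~\eqref{eq:D} and Proposition~\ref{prop:up}, with $V$ slightly above $V(\gamma)$.

For part~1), take $0<V<V(\gamma)$. A maximising pair in Eq.~\eqref{eq:V} remains admissible when $\gamma$ increases slightly, so $V<V(\gamma')$ for some $\gamma'\in(\gamma,1)$. Eventually $m_2\leqslant n^{\gamma'}$. By Proposition~\ref{prop:low} and a union bound, $\Prob(\Dh\leqslant r_V)\leqslant m_1\exp(-n^c)\to0$. Now take $V$ close to $V(\gamma)$ and use Eq.~\eqref{eq:D}.
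\end{proof}

\section{Results for Specific Distributions}
In this section, we evaluate Theorem~\ref{thm:main} to answer three questions. \textbf{Q1}.~What is the trade-off for uniform features? \textbf{Q2}.~How bad can other densities be? \textbf{Q3}.~What do $m_1$ and $m_2$ contribute? The answers are derived from the theorem, and no experiments are involved.

\subsection{Uniform features}
\begin{corollary}\label{cor:unif}
Suppose that every $h_{a,y}$ is constant, and put $\beta=d\gamma$. For $d\geqslant3$,
\[
\alpha(\gamma)^d=\max\Big\{\frac{9-6\beta}{4},\ 2-\beta,\ \frac{6-\beta}{4},\ 1\Big\}.
\]
For $d=2$, $\alpha(\gamma)^2=\max\{2-\beta,1\}$.
\end{corollary}
\begin{proof}
All $\varphi_i$ are equal and $\max_i i2^{-i}=1/2$. So $\alpha(\gamma)^d$ is the maximum over admissible pairs of
\[
w_{i,k}=2^{1-i}(k+1)\big(i-k\beta/(i-k)\big).
\]
The four listed terms are $w_{3,2}$, $w_{2,1}$, $w_{3,1}$, and $w_{1,0}$. Each is at most $1$ whenever its pair is inadmissible. Any other term can exceed $1$ only if $2^{1-i}i(k+1)>1$, which leaves five pairs. Of these, $w_{4,3}=2-3\beta/2$ and $w_{5,4}=(25-20\beta)/16$ are at most $w_{2,1}$. The terms $w_{4,2}=(12-3\beta)/8$, $w_{5,3}=(10-3\beta)/8$, and $w_{6,5}=(18-15\beta)/16$ are at most $w_{3,1}$.
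\end{proof}

Table~\ref{tab:unif} lists the breakpoints. The true distance is governed by the edges and two-dimensional faces of the cube. For small windows, however, the sorted estimate is governed by three-dimensional faces, on which every key splits many balls three ways.

\begin{table}[t]
\centering
\caption{Optimal ratio for uniform features and $d\geqslant3$. The value $\alpha(\gamma)^d$ is linear in $\gamma$ between consecutive columns.}\label{tab:unif}
\begin{tabular}{lcccc}
\toprule
Window exponent $\gamma$ & $0$ & $1/(2d)$ & $2/(3d)$ & $2/d$\\
\midrule
$\alpha(\gamma)^d$ & $9/4$ & $3/2$ & $4/3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General densities}
Since $k+1\leqslant d$ and $\kappa_{i,k}\leqslant\kappa_{i,0}$, we always have $\alpha(\gamma)\leqslant d^{1/d}$. Suppose now that the sparsest region is in the interior, in the sense that $\varphi_{d-1}\geqslant2^dd\,\varphi_d$. Every term of Eq.~\eqref{eq:V} with $i<d$ is then at most $1/\varphi_d=V(1)$, and therefore
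\[
\alpha(\gamma)^d=\max_{0\leqslant k<d(1-\gamma)}(k+1)\Big(1-\frac{k\gamma}{d-k}\Big).
\]
Thus $\alpha(0)=d^{1/d}$, and the term $k=1$ shows that $\alpha(\gamma)>1$ for all $\gamma<1-1/d$. For $d\geqslant3$, the value $\alpha(\gamma)^d$ jumps from $2-2/d$ to $1$ at $\gamma=1-1/d$.

\subsection{Effect of hyperparameters $m_1$ and $m_2$}
The experiments of \cite{BL} use a logarithmic window. Theorem~\ref{thm:main} shows that a window of this order can give a ratio arbitrarily close to $\alpha(0)\leqslant d^{1/d}$, and that no subpolynomial window does better. The analysis in \cite{BL} suggests that any prescribed ratio above one is reached once $m_2$ polynomially outgrows $n^{1/d}$. In our model this is impossible for every key: for uniform features and $d\geqslant3$, the exponent $2/d$ is necessary.

Up to $\exp(n^{o(1)})$ repetitions do not improve the optimal ratio, but they remove the need to know the distribution. For a given $\gamma$, enumerate the keys of Algorithm~\ref{alg:key} over all rational $(V,\eta)$, and use the first $m_1$ of them. Suppose that $m_1\to\infty$ and $m_2/(n^\gamma\log^dn)\to\infty$, however slowly. Each fixed key is eventually included, and the smallest estimate is returned. So for every distribution in our model and every $\varepsilon>0$, this one procedure gives $\Dh\leqslant(\alpha(\gamma)+\varepsilon)\D$ whp.

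\section{Conclusion}
We have determined the optimal asymptotic accuracy of the sort-and-scan scheme behind \emph{ApproxDist}, over all sample-independent keys and all window exponents, for iid.\ data with continuous positive densities on the cube. The result has limitations. The dimension is fixed, the constants grow with it, and we have not optimised the cost of building the table $\chi$. The lower bound does not cover keys computed from the sample, or methods that pool candidates across passes. The positivity assumption fits noisy labels and randomised classifiers with continuous positive class probabilities. It excludes the predictions of deterministic classifiers, for which the decision boundary acts as an additional face. Finding the trade-off in that case is a natural next step.

\end{document}
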